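# A Tight Risk Bound for Prototype Classifiers in Few-shot Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A prototype classifier assigns a query to the class whose support average is nearest. Hou and Sato gave a distribution-free bound on its risk in terms of the variance of the feature norm, the variation of the class covariance traces, and the ratio of within-class to between-class variance. However, that bound is never below $1/2$. We determine the worst-case $N$-way $K$-shot risk given these three statistics and a fourth that controls the infinite-shot error. The upper and lower bounds hold for all parameter values and match up to universal constants, one of which rescales the variance ratio. As the number of shots grows, the cost of estimating the prototypes decays as $K^{-1/2}$ under second moments alone, as $K^{-1}$ when the traces have bounded variance, as $K^{-2}$ when the traces are equal and the squared norm has bounded variance, and exponentially for normalized features. We also give a bound with small explicit constants in which the variance ratio is not multiplied by the number of classes.

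## 1 Introduction

In few-shot learning, a classifier for $N$ new classes must be built from $K$ labeled examples per class. The prototype classifier [1] averages the features of each class and predicts by the nearest average. Its accuracy depends strongly on how the features are transformed, for example on whether they are $L_2$-normalized [2].

Cao et al. [3] bounded its risk for Gaussian classes with a common covariance matrix. Hou and Sato [4] removed both assumptions and brought the variance of the feature norm into the bound. Their result leaves three issues. (1) The bound is at least $1/2$, even when the classifier makes no errors. (2) Its $N$-way version multiplies the whole bound by $N-1$. (3) Without a lower bound, we cannot tell which terms describe the classifier and which come from the proof. Later bounds [5–8] resolve the first issue, but they still sum over all competing classes. The most recent one [8] has a finite-shot correction of order $N/K$ whether or not the features are normalized.

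This paper makes three contributions.

1. We determine the worst-case risk, up to universal constants, jointly in $N$, $K$, the three statistics of [4], and an infinite-shot statistic (Theorem 1).
2. We give a matching characterization of the excess over the infinite-shot margin error (Theorem 2). The upper bound also covers fixed tasks, where its remainder is $O(K^{-2})$ under fourth moments.
3. We prove an explicit bound, tight up to a constant factor, in which the within-class variance carries no factor of $N$ (Theorem 3).

## 2 Related Work

We group earlier work by the information about the features that it uses.

**Bounds with pooled statistics.** The analyses in [3, 4] draw classes at random and apply the one-sided Chebyshev inequality to a difference of squared distances. We take our setting and the three main statistics from [4].

**Bounds with pairwise statistics.** Galanti et al. [5, 6] bound the risk by a multiple of $N$ times the average ratio of class variance to squared class distance. Luthra et al. [7, 8] replace the leading term by the variance along the line joining two class means. The bound in [8] has the optimal leading coefficient and is the strongest earlier result of this type that we know. Section 4 compares it with ours.

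**Bounds with a margin.** The idea of comparing the few-shot error with the margin error of exact class means appears in [6]. That paper treats norm-bounded networks through empirical statistics of the source classes, and its margin bound is stated with a variance term of order $N/K^2$ plus complexity terms. In our population setting, Theorem 2 shows that second moments alone cannot give that rate. Certifying a nearest-centroid prediction by the triangle inequality is standard; see, e.g., [9].

**Analysis with covariance spectra.** Sorscher et al. [10] predict the error by a Gaussian approximation involving the effective dimension of each class. Their approach is complementary to ours.

**Concentration inequalities.** We use the vector Hoeffding inequality of Pinelis [11] and the Fuk–Nagaev inequality of Einmahl and Li [12]. Our lower bounds use the classical observation that an average deviates through either one large summand or many aligned small ones.

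## 3 Theoretical Analysis of the Worst-Case Risk of a Prototype Classifier

We first fix the notation and examine the existing bound. We then state our results and apply them to feature normalization.

### 3.1 Problem Setting

Let $N\ge2$ and $K\ge1$. Classes $c_1,\dots,c_N$ are drawn independently from a distribution $\tau$. Given the classes, we independently draw $K$ support examples from $\mathcal D_{c_j}$ for each $j$, and a query $x$ from $\mathcal D_{c_1}$. For a feature extractor $\phi:\mathcal X\to\mathbb R^D$, the prototype $\hat\mu_j$ is the average feature of the $j$-th support set. The risk is

$$
\mathrm R(\phi)=\Pr\big(\exists j\ge2:\ \|\phi(x)-\hat\mu_j\|\le\|\phi(x)-\hat\mu_1\|\big).
$$

Ties count as errors. All results also hold when ties are broken uniformly at random.

Let $\mu_c$ and $\Sigma_c$ be the mean and covariance of the features of class $c$. We assume that $\mathbb E\|\phi(x)\|^2<\infty$ and that the between-class variance $b=\mathbb E\|\mu_c-\mathbb E\mu_c\|^2$ is positive. The three statistics of [4], made scale-free, are

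$$
\rho(\phi)=\frac{\mathbb E_c\mathrm{Tr}\,\Sigma_c}{b},\qquad
\nu(\phi)=\frac{\mathbb E_c\mathrm{Var}_{x\sim\mathcal D_c}\big[\|\phi(x)\|^2\big]}{b^2},\qquad
\eta(\phi)=\frac{\mathrm{Var}_c[\mathrm{Tr}\,\Sigma_c]}{b^2}.
$$

With $\Delta=\mu_{c_1}-\mu_{c_2}$, so that $\mathbb E\|\Delta\|^2=2b$, we also define

$$
\delta(\phi)=\frac{\mathrm{Var}[\|\Delta\|^2]}{4b^2},\qquad
q(\phi)=\delta(\phi)+\frac{\mathbb E[\Delta^\top\Sigma_{c_1}\Delta]+\mathbb E[\mu_c^\top\Sigma_c\mu_c]}{b^2}.
$$

The second part of $q$ is a pooled form of the directional variance of [7, 8]. Finally, the infinite-shot error at margin $\gamma>0$ is

$$
\mathrm R_\infty(\gamma)=\Pr\big(\exists j\ge2:\ \|\phi(x)-\mu_{c_j}\|^2<\|\phi(x)-\mu_{c_1}\|^2+\gamma\big).
$$

The notation $f\lesssim g$ means $f\le Cg$ for a universal constant $C$. We fix $\Lambda=10^4$.

### 3.2 What Can the Existing Bound Certify?

For $N=2$, Theorem 1 of [4] states

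$$
\mathrm R(\phi)\le1-\frac{4}{\frac4K\nu(\phi)+\left(\frac4K+\frac2{K^2}\right)\eta(\phi)+\mathrm V_{\rm wit}/b^2+4\big(1+\delta(\phi)\big)},\tag{1}
$$

where, with $s=b+\|\mathbb E\mu_c\|^2$,

$$
\mathrm V_{\rm wit}=\tfrac8K\,b\,s\,\rho(\phi)+4s^2+4\,\mathbb E\big[\mathrm{Tr}(\Sigma_{c_1})\|\Delta\|^2\big].
$$

Since $\mathrm V_{\rm wit}\ge4b^2$, the denominator of (1) is at least $8$. The bound is therefore at least $1/2$, and its $N$-way version is at least $1$ for $N\ge3$. It also gives $\nu$ and $\eta$ the same order $1/K$, whereas their true effects differ.

### 3.3 Relating Feature Statistics to Upper and Lower Bounds on the Risk

Let $\mathrm R^*(q,\rho,\nu,\eta)$ be the supremum of $\mathrm R(\phi)$ over all problems, in all finite dimensions, with $q(\phi)\le q$, $\rho(\phi)\le\rho$, $\nu(\phi)\le\nu$ and $\eta(\phi)\le\eta$.

**Theorem 1.** *For all $N\ge2$, $K\ge1$, $q,\rho\in(0,\infty)$ and $\nu,\eta\in[0,\infty]$,*

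$$
\min\{1,\,Nq+\Psi(\rho/\Lambda,\nu,\eta)\}\ \lesssim\ \mathrm R^*(q,\rho,\nu,\eta)\ \lesssim\ \min\{1,\,Nq+\Psi(\Lambda\rho,\nu,\eta)\},
$$

*where $\Psi(\rho,\nu,\eta)=T_1+\dots+T_6$ and, with $A=\nu+\eta$, $B=\eta+\nu/K$ and $L=\min\{K,\log_2N\}$,*

$$
\begin{aligned}
T_1&=\min\Big\{\frac{\rho}{\sqrt K},\frac{\eta}{K}\Big\},\qquad
T_2=\min\Big\{\frac{\rho}{K},\frac{\nu}{K^3}\Big\},\qquad
T_3=\min\Big\{\frac{\rho^2}{K},\frac{\rho\nu}{K^2}\Big\},\\
T_4&=\min\Big\{\frac{\rho^2L}{K},\frac{\rho^2AL^2}{K^2}\Big\},\qquad
T_5=\min\Big\{\rho,\ A,\ \frac{N\rho^2}{K},\ \frac{\rho\sqrt{NB}}{K},\ \frac{NAB}{K^2}\Big\},\\
T_6&=\mathbb I[\rho\ge1]\;N\Big(\min\Big\{\frac{\rho^2}{K},\frac{\rho^2B}{K^2}\Big\}+e^{-K/\rho^2}\Big).
\end{aligned}
$$

**Remark.** The term $Nq$ accounts for errors that remain with exact prototypes. Each $T_i$ corresponds to one way in which estimating them causes an error:

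- $T_1$: the query belongs to an unusually wide class.
- $T_2$: one outlier displaces the correct prototype.
- $T_3$: the query and one support example of its class are both outliers.
- $T_4$: an outlying query amplifies ordinary fluctuations of the prototypes.
- $T_5$: an outlying query meets a competing prototype with an unusually large displacement.
- $T_6$: a competing prototype captures a typical query.

Theorem 1 follows from a more general result, which separates the cost of estimation from the infinite-shot error.

**Theorem 2.** *Let $\rho\in(0,\infty)$ and $\nu,\eta\in[0,\infty]$.*

*(a) Suppose only that $(c_1,\dots,c_N)$ is exchangeable with marginal $\tau$, and that the law of $c_2$ given $c_1$ is at most $2\tau$. Let $\gamma>0$, let $z_c\in\mathbb R^D$ be any reference points, and let $Z=Z(c,x)\ge\|\phi(x)-z_c\|^2/\gamma$ satisfy*

$$
\mathbb EZ\le\rho,\qquad \mathbb E\,\mathrm{Var}[Z\mid c]\le\nu,\qquad \mathrm{Var}\,\mathbb E[Z\mid c]\le\eta.\tag{2}
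$$

*Then, for a universal constant $C$,*

$$
\mathrm R(\phi)\le\mathrm R_\infty(\gamma)+C\,\Psi(\Lambda\rho,\nu,\eta).
$$

*(b) For every $\epsilon>0$, there is a problem with independent classes such that $q(\phi)\le\epsilon$, $\mathrm R_\infty(b)\le\epsilon$, and*

$$
\mathrm R(\phi)\gtrsim\min\{1,\Psi(\rho/\Lambda,\nu,\eta)\}.
$$

*This problem has $\rho(\phi)\le\rho$, $\nu(\phi)\le\nu$ and $\eta(\phi)\le\eta$, and it satisfies (2) with $Z=\|\phi(x)-\mu_c\|^2/b$.*

Part (a) has two useful properties.

1. It covers independent classes, sampling without replacement from a finite pool, and a fixed task whose $N$ classes are randomly permuted.
2. The infinite-shot error has coefficient one, so any estimate of it can be inserted without loss.

When no directional information is available, the answer is simpler. We return to independent classes.

**Theorem 3.** *For all $N\ge2$ and $K\ge1$,*

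$$
\mathrm R(\phi)\le4(N-1)\,\delta(\phi)+\Big(16+\frac{12}K\Big)\rho(\phi).
$$

*Conversely, for all $\delta,\rho>0$, some problem with unit-norm features has $\delta(\phi)\le\delta$, $\rho(\phi)\le\rho$, $\nu(\phi)=\eta(\phi)=0$, and $\mathrm R(\phi)\gtrsim\min\{1,N\delta+\rho\}$.*

This bound uses only statistics that already appear in (1), and it tends to zero with them even for $K=1$. The proofs are in Appendices A.1–A.5.

### 3.4 Consequence for Feature Normalization

For $L_2$-normalized features, take $z_c=0$ and $Z=1/\gamma$ in Theorem 2(a). Then $T_1,\dots,T_5$ vanish and

$$
\mathrm R(\phi)\le\mathrm R_\infty(\gamma)+CN e^{-K\gamma^2/\Lambda^2}.
$$

This special case also follows directly from Hoeffding's inequality. Theorem 2(b) supplies the converse: allowing any positive variance of the squared norm makes the worst-case cost polynomial in $K$. Thus normalization changes the rate at which the classifier benefits from additional shots. It can also change $\mathrm R_\infty$, so it need not help on every problem.

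## 4 Evaluation of the Bound

**Comparison among moment conditions.** For fixed $N$ and $\rho$, Theorem 2 gives the following worst-case orders of $\mathrm R-\mathrm R_\infty$ as $K\to\infty$.

| Constraints in (2) | Worst-case order |
|---|---|
| $\eta=\infty$ | $K^{-1/2}$ |
| $0<\eta<\infty$, or $\eta=0$ and $\nu=\infty$ | $K^{-1}$ |
| $\eta=0$ and $0<\nu<\infty$ | $K^{-2}$ |
| $\eta=\nu=0$ and $\rho\ge\Lambda$ | $e^{-\Theta(K)}$ |

Hence (1) has the correct power of $K$ for the variation of the traces, but not for the variance of the norm.

**Comparison of the required number of shots.** Fix $\rho\ge\Lambda$ and $\eta=0$, and let $\epsilon$ be sufficiently small. With constants depending only on $\rho$, the number of shots needed to guarantee $\mathrm R-\mathrm R_\infty\le\epsilon$ is

$$
\Theta\Big(\frac N\epsilon\Big)\ \text{ if }\nu=\infty,\qquad
\Theta\Big(\frac{\log N}{\sqrt\epsilon}+\Big(\frac N\epsilon\Big)^{1/3}\Big)\ \text{ if }\nu=1,\qquad
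\Theta\Big(\log\frac N\epsilon\Big)\ \text{ if }\nu=0.
$$

**Comparison with current bounds.** Consider a fixed task with distinct class means and finite fourth moments. Write

$$
d_{ij}=\|\mu_i-\mu_j\|,\quad v_i=\mathrm{Tr}\,\Sigma_i,\quad V_{ij}=\frac{v_i+v_j}{d_{ij}^2},\quad \tilde V_{ij}=\frac{(\mu_i-\mu_j)^\top\Sigma_i(\mu_i-\mu_j)}{d_{ij}^4}.
$$

For $K\ge10$ and positive expected margins, the bound of [8] has the form

$$
\mathrm R\le\frac1N\sum_{i\ne j}\frac{4\tilde V_{ij}+E_{ij}}{\big(1+(v_j-v_i)/(Kd_{ij}^2)\big)^2},\qquad\text{where } E_{ij}\ge\frac{4V_{ij}^2+2V_{ij}}K.
$$

In Theorem 2(a), take $\gamma=\epsilon\min_{i\neq j} d_{ij}^2$ with $0<\epsilon<1$, and $Z=(\|\phi(x)-\mu_c\|^2+\max_iv_i-v_c)/\gamma$. Then (2) holds with $\eta=0$ and finite $\nu$. Bounding $\mathrm R_\infty(\gamma)$ by Cantelli's inequality, as [8] does for known centroids, gives

$$
\mathrm R\le\frac1N\sum_{i\ne j}\frac{4\tilde V_{ij}}{(1-\epsilon)^2+4\tilde V_{ij}}
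+C\Big(\frac{\nu(\rho+\rho^2L^2)}{K^2}+\frac{\nu+N\nu(\nu+\rho^2)}{K^3}+Ne^{-K/(\Lambda\rho)^2}\Big),
$$

where $\rho$ and $\nu$ are the moments of this $Z$. For a sufficiently small fixed $\epsilon$, the first sum is at most the limiting value $\frac1N\sum_{i\ne j}4\tilde V_{ij}$ of their bound. Our remainder is $O(K^{-2})$ in place of order $K^{-1}$, and a factor $N$ first enters at order $K^{-3}$.

## 5 Conclusion

We characterized the worst-case risk of a prototype classifier in terms of the statistics proposed by Hou and Sato, together with one infinite-shot statistic. The characterization separates the effect of the feature norm from that of unequal class spreads, and it shows which sources of error grow with the number of classes.

There are two limitations. First, the constants in Theorems 1 and 2 are large, so Theorem 3 or [8] will give better numerical values at small $K$. Second, for $\rho\ge\Lambda$ and $K\le(\rho/\Lambda)^2\ln N$, our lower bound is a positive constant. Certifying a small risk in that range requires further information, such as the spectra used in [10].

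## A Appendix

### A.1 Notation and Existing Inequalities

Write $\xi=\phi(x)-\mu_{c_1}$ and $\zeta_j=\hat\mu_j-\mu_{c_j}$. Given the classes, these vectors are independent and centered. Define

$$
g_v(a)=\min\{\rho/a,\ v/a^2\}.
$$

This function is nonincreasing in $a$ and subadditive in $v$. Multiplying $a$ by a constant changes it by at most a constant factor. Each $T_i$ is nondecreasing in $\rho,\nu,\eta$, and

$$
\Psi(\rho,\lambda\nu,\lambda\eta)\le\lambda^2\,\Psi(\rho,\nu,\eta)\qquad(\lambda\ge1).\tag{3}
$$

Let $Y_1,\dots,Y_K$ be i.i.d. centered vectors in a Euclidean space, and let $t>0$. If $\|Y_i\|\le\beta$, then [11, Theorem 3.5] gives

$$
\Pr\Big(\Big\|\frac1K\sum_iY_i\Big\|\ge t\Big)\le2e^{-Kt^2/(2\beta^2)}.\tag{4}
$$

If $\mathbb E\|Y_i\|^2\le\sigma^2$, then [12, Theorem 4 in the arXiv version] gives, with a universal $C$,

$$
\Pr\Big(\Big\|\sum_iY_i\Big\|\ge2\sigma\sqrt K+t\Big)\le e^{-t^2/(3K\sigma^2)}+\frac{CK\,\mathbb E\|Y_1\|^4}{t^4}.\tag{5}
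$$

In the lower bounds, $u_1,\dots,u_M$ are the unit vertices of a regular simplex centered at the origin. Distinct vertices have inner product $-1/(M-1)$. If the class mean is uniform on the vertices, then $b=1$ and $\delta(\phi)=1/(M-1)$. Attaching an independent continuous tag to each class makes the sampled classes almost surely distinct without changing the features.

### A.2 Derivation Details of Theorem 3

We replace the union bound over competitors by a counting argument. Call position $i$ *$r$-invaded* if $\|\mu_{c_i}-\mu_{c_j}\|>r$ for all $j\ne i$, and $\|\hat\mu_j-\mu_{c_i}\|\le r/2$ for some $j\ne i$.

**Lemma 4.** *For exchangeable classes, $\Pr(\text{position }1\text{ is }r\text{-invaded})\le\Pr(\|\zeta_1\|>r/2)$.*

*Proof.* The means at two invaded positions are more than $r$ apart, so each prototype invades at most one position. A prototype $\hat\mu_j$ that does so has $\|\zeta_j\|>r/2$. The number of invaded positions is therefore at most $\#\{j:\|\zeta_j\|>r/2\}$. Take expectations and divide by $N$. ∎

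*Upper bound.* Set $r=\sqrt b$. If competitor $j$ causes an error, then

$$
\|\hat\mu_j-\mu_{c_1}\|\le\|\xi\|+\|\xi-\zeta_1\|.\tag{6}
$$

Hence an error implies one of three events.

- Some $j\ge2$ has $\|\mu_{c_1}-\mu_{c_j}\|^2\le b$. By Chebyshev's inequality, this has probability at most $4(N-1)\delta(\phi)$.
- Position 1 is $r$-invaded. By Lemma 4 and Markov's inequality, this has probability at most $4\rho(\phi)/K$.
- The right side of (6) exceeds $r/2$. By the inequalities of Markov and Minkowski, this has probability at most $4(1+\sqrt{1+1/K})^2\rho(\phi)\le(16+8/K)\rho(\phi)$.

Adding the three probabilities proves the bound.

*Lower bound.* It suffices to attain each term separately. First let a class have the constant feature $u_\ell$, where $\ell$ is uniform among $M=\lceil1/\delta\rceil+1$ labels. Then $q(\phi)=\delta(\phi)\le\delta$ and the other statistics vanish. A competitor shares the query's label with probability $1-(1-1/M)^{N-1}$. This causes an error, or an error with probability at least $1/2$ under random tie-breaking. Thus

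$$
\mathrm R(\phi)\gtrsim\min\{1,N\delta\}.\tag{7}
$$

Next take $M\ge\max\{10,1+1/\delta\}$. Let the feature be $-u_\ell$ with probability $p=\min\{\rho,1\}/16$, and $u_\ell$ otherwise. Then $\delta(\phi)\le\delta$, $\nu(\phi)=\eta(\phi)=0$, and $\rho(\phi)=4p(1-p)/(1-2p)^2\le\rho$.

Write $\hat\mu_1=su_{\ell_1}$. Markov's inequality applied to $1-s$ gives $\Pr(s\ge1/2)\ge3/4$. Suppose that $s\ge1/2$, the query is $-u_{\ell_1}$, and $\ell_2\ne\ell_1$. The squared distance to $\hat\mu_1$ is then at least $9/4$, while that to $\hat\mu_2$ is at most $2+2/(M-1)<9/4$. These three events are independent, so $\mathrm R(\phi)\gtrsim p$. ∎

### A.3 Derivation Details of Theorem 2(a)

Rescale the features so that $\gamma=1$. Let $m_c=\mathbb E[Z\mid c]$ and $\nu_c=\mathrm{Var}[Z\mid c]$. Both $\mathrm{Tr}\,\Sigma_c$ and $\|\mu_c-z_c\|^2$ are at most $m_c$. Call a class *wide* if $m_c>2\rho$ and *narrow* otherwise. A wide class has $m_c\le2(m_c-\mathbb Em_c)$, so

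$$
\mathbb E\big[m_c^2\,\mathbb I[c\text{ wide}]\big]\le4\eta.\tag{8}
$$

We first reduce the risk to the sizes of $\xi$ and $\zeta_j$.

**Lemma 5.** *Let $G_j=\{\|\xi\|^2\ge1/64,\ \|\xi\|^2\|\zeta_j\|^2\ge1/400\}$. Then*

$$
\mathrm R(\phi)\le\mathrm R_\infty(1)+2\Pr(\|\zeta_1\|^2\ge1/64)+\Pr\Big(\bigcup_{j=1}^NG_j\Big).
$$

*Proof.* Suppose that $\|\phi(x)-\mu_{c_i}\|^2\ge\|\xi\|^2+1$ for all $i\ge2$, and that competitor $j$ causes an error. If $\|\xi\|\ge1/8$, the triangle inequality gives

$$
\|\zeta_1\|+\|\zeta_j\|\ge\sqrt{\|\xi\|^2+1}-\|\xi\|\ge\frac1{10\|\xi\|},
$$

so $G_1$ or $G_j$ occurs. If $\|\xi\|<1/8$, every competing mean is more than $7/8$ from $\mu_{c_1}$. Then either $\|\zeta_1\|\ge1/8$, or (6) gives $\|\hat\mu_j-\mu_{c_1}\|<3/8$ and position 1 is $7/8$-invaded. Apply Lemma 4. ∎

Next we bound the tail of one prototype error $\zeta$. Put

$$
H(u)=e^{-Ku/(128\rho)}\,\mathbb I[u\le64\rho].
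$$

**Lemma 6.** *For $u>0$,*

$$
\Pr(\|\zeta\|^2\ge u\mid c)\lesssim\min\Big\{\frac{\rho}{Ku},\frac{\nu_c}{K^3u^2}\Big\}+H(u)\quad\text{if $c$ is narrow},\tag{9}
$$

$$
\Pr(\|\zeta\|^2\ge u)\lesssim g_B(Ku)+H(u).\tag{10}
$$

*Proof.* We claim that for every class $c$ and every positive $r\ge m_c$,

$$
\Pr(\|\zeta\|^2\ge u\mid c)\lesssim\frac{\nu_c}{K^3u^2}+e^{-Ku/(64r)}\,\mathbb I[u\le32r].\tag{11}
$$

Condition on $c$ and assume $\nu_c<\infty$. Split $V=\phi(x)-z_c$ into $V'=V\,\mathbb I[Z\le2r]$ and $V''=V-V'$. Let $\zeta'$ and $\zeta''$ be the corresponding centered support averages, so that $\zeta=\zeta'+\zeta''$.

We have $\|V'-\mathbb EV'\|^2\le8r$. Hence $\Pr(\|\zeta'\|^2\ge u/4)$ is zero when $u>32r$, and it is always at most $2e^{-Ku/(64r)}$ by (4).

On $\{Z>2r\}$ we have $Z\le2(Z-m_c)$, so $\mathbb E\|V''\|^4\le4\nu_c$. Therefore $\sigma^2=\mathbb E\|V''\|^2$ satisfies $\sigma^2\le r$ and $\sigma^4\le4\nu_c$. If $\sigma=0$, then $\zeta''=0$. Otherwise,

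$$
\Pr(\|\zeta''\|^2\ge u/4)\le4e^{-Ku/(48\sigma^2)}+\frac{C\nu_c}{K^3u^2}.
$$

This follows from (5) with $t=K\sqrt u/4$ when $Ku\ge64\sigma^2$, and in the remaining case the first term exceeds one. If $u\le32r$, the exponential is at most $e^{-Ku/(64r)}$. If $u>32r$, the inequality $e^{-t}\le6/t^3$ bounds it by a constant times

$$
\frac{\sigma^6}{K^3u^3}\le\frac{4\nu_cr}{K^3u^3}\le\frac{\nu_c}{K^3u^2}.
$$

This proves (11).

For a narrow class, take $r=2\rho$ and combine (11) with Markov's bound $m_c/(Ku)$ to obtain (9). For a wide class, take $r=m_c$ and use $e^{-Ku/(64m_c)}\lesssim m_c^2/(Ku)^2$. Averaging over all classes and using (8) gives $\Pr(\|\zeta\|^2\ge u)\lesssim B/(Ku)^2+H(u)$. Together with Markov's bound $\rho/(Ku)$, this gives (10). ∎

We also need the moments of an outlying query.

**Lemma 7.** *Let $X=\|\xi\|^2\,\mathbb I[\|\xi\|^2>12\rho]$. Then $\mathbb EX\le\rho$ and $\mathbb EX^2\lesssim A$. Given that the query class is a narrow class $c$, we have $\mathbb E[X\mid c]\le2\rho$ and $\mathbb E[X^2\mid c]\le36\nu_c$.*

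*Proof.* The first-moment bounds follow from $\mathrm{Tr}\,\Sigma_c\le m_c$. We always have $\|\xi\|^2\le2Z+2m_c$. For a narrow class, $X>0$ therefore forces $Z>4\rho\ge2m_c$, and then $X\le3Z\le6(Z-m_c)$. For a wide class, $\mathbb E[X^2\mid c]\le4\nu_c+16m_c^2$. Averaging with (8) gives $\mathbb EX^2\le36\nu+64\eta$. ∎

We now bound the probabilities in Lemma 5. Let $T_6^+$ denote $T_6$ evaluated at $(\Lambda\rho,\nu,\eta)$.

**Step 1: displacement of the correct prototype.** By (10),

$$
\Pr(\|\zeta_1\|^2\ge1/64)\lesssim g_\eta(K)+g_{\nu/K}(K)+H(1/64)\le T_1+T_2+T_6^+.
$$

For the last term, $H(1/64)\ne0$ requires $\rho\ge2^{-12}$. In that case $\Lambda\rho\ge1$ and $2^{13}\rho\le(\Lambda\rho)^2$.

**Step 2: a typical query.** The event $\{X=0\}\cap\bigcup_jG_j$ is empty unless $\rho\ge1/768$. It implies $\|\zeta_j\|^2\ge1/(4800\rho)$ for some $j$. By (10), its probability is at most a constant times

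$$
N\big(g_B(K/\rho)+e^{-K/(614400\rho^2)}\big)\le T_6^+.
$$

**Step 3: the exponential term for an outlying query.** Let $W=\min\{1,NH(1/(400X))\}$ when $X>0$, and $W=0$ otherwise. We show that $\mathbb EW\lesssim T_4$.

Put $s=\rho XL/K$. If $L=K$, then $W>0$ requires $s\ge1/25600$, so $W\lesssim s^2$. If $L=\log_2N$ and $X>0$, put $v=1/(51200s)$, so that $W\le\min\{1,e^{L(1-v)}\}$. For $v\le2$ we have $s\gtrsim1$. For $v>2$ we have $W\le e^{-v/2}\lesssim s^2$. In every case $W\lesssim\min\{1,s^2\}\le\min\{s,s^2\}$, and Lemma 7 gives $\mathbb EW\lesssim T_4$.

**Step 4: an outlying query and the correct prototype.** For a wide query class $c$, conditional independence and Markov's inequality give

$$
\Pr(G_1\mid c)\le\min\{1,400m_c^2/K\}\le\min\{20m_c/\sqrt K,\ 400m_c^2/K\}.
$$

By (8), wide classes contribute at most a constant times $T_1$.

For a narrow class, condition on the query, apply (9) with $u=1/(400X)$, and use Lemma 7:

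$$
\Pr(G_1,\,X>0\mid c)\lesssim\min\Big\{\frac{\rho^2}K,\frac{\nu_c^2}{K^3}\Big\}+\mathbb E[W\mid c]
\le\min\Big\{\frac{\rho^2}K,\frac{\rho\nu_c}{K^2}\Big\}+\mathbb E[W\mid c].
$$

The last step bounds a minimum by the geometric mean. Thus narrow classes contribute at most a constant times $T_3+T_4$.

**Step 5: an outlying query and the competitors.** Given $(c_1,x)$, the law of each $c_j$ with $j\ge2$ is at most $2\tau$. By (10), the conditional probability of $\{X>0\}\cap\bigcup_{j\ge2}G_j$ is at most a constant times $Y+W$, where

$$
Y=\mathbb I[X\ge1/64]\,\min\Big\{1,\frac{N\rho X}K,\frac{NBX^2}{K^2}\Big\}.
$$

Whenever $Y>0$, it is bounded by each of

$$
64X,\qquad 4096X^2,\qquad \frac{N\rho X}K,\qquad \frac{\sqrt{NB}\,X}K,\qquad \frac{NBX^2}{K^2}.
$$

Lemma 7 gives $\mathbb EY\lesssim T_5$.

Combining Steps 1–5 with Lemma 5, and using the monotonicity of each $T_i$ in $\rho$, proves part (a). ∎

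### A.4 Derivation Details of Theorem 2(b)

We first construct one-dimensional noise that attains each $T_i$. We then add class means and equalize the traces in orthogonal coordinates. Infinite values of $\nu$ or $\eta$ can be replaced by sufficiently large finite values without changing $\Psi$, so we assume both are finite.

A *type* is a symmetric, finitely supported law on $\mathbb R$. A *scalar model* is a distribution over finitely many types. Each of the $N$ positions draws its type independently. In this subsection, $\xi$ is one draw from the first type, and $\zeta_j$ is the average of $K$ further draws from the $j$-th type. Let $y$ denote the variance of a type. A model is *admissible* if

$$
\mathbb Ey\le16\rho,\qquad \mathbb E\big[y^2\,\mathbb I[y>16\rho]\big]\le\eta,\qquad \mathbb E\,\mathrm{Var}[\xi^2\mid\text{type}]\le\nu.
$$

These conditions are preserved when two models are mixed. All mixtures below have equal weights. Define

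$$
F=\Big\{\exists j\ge2:\ (\xi-\zeta_1)^2-(\xi-\zeta_j)^2\ge\tfrac16\Big\},
$$

$$
F_1=\Big\{\zeta_2=0,\ |\zeta_1|(|\zeta_1|+|\xi|)\ge\tfrac16\Big\},\qquad
F_2=\Big\{\exists j\ge2:\ |\zeta_j|\le|\xi|,\ |\xi\zeta_j|\ge\tfrac16\Big\}.
$$

Given their absolute values, $\xi,\zeta_1,\dots,\zeta_N$ have independent fair signs. On $F_1$ take $j=2$, and on $F_2$ take the first qualifying $j$. With conditional probability at least $1/4$ we have $\xi\zeta_1\le0\le\xi\zeta_j$, and then

$$
(\xi-\zeta_1)^2-(\xi-\zeta_j)^2=\zeta_1^2+2|\xi\zeta_1|+2|\xi\zeta_j|-\zeta_j^2\ge\tfrac16.
$$

Hence $\Pr(F)\ge\frac14\max\{\Pr(F_1),\Pr(F_2)\}$.

**Lemma 8.** *Let $U$ be the average of $K$ independent fair signs. Then*

$$
\Pr(\tfrac14\le KU^2\le16)\ge\tfrac18,\qquad
\Pr\Big(U^2\ge\frac t{8K}\Big)\ge16^{-t-1}\quad(0<t\le K).
$$

*In particular, $\Pr(U^2\ge L/(32K))\ge1/(16N)$.*

*Proof.* The Paley–Zygmund inequality gives $\Pr(KU^2\ge1/4)\ge3/16$, and Markov's inequality gives $\Pr(KU^2>16)\le1/16$. For the second bound, split the signs into $k=\lceil t\rceil$ blocks, each of size at least $K/(2k)$. By Paley–Zygmund and symmetry, each block sum is at least $\sqrt{K/(8k)}$ with probability at least $3/32>1/16$. If this happens for all blocks, then $U^2\ge k/(8K)$. The last claim is the case $t=L/4$. ∎

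Let $\mathsf W(a)$ be the type uniform on $\pm\sqrt a$. Let $\mathsf J(a,p)$ be the type that takes the values $\pm\sqrt a$ with total probability $p$ and is zero otherwise. The *zero type* is identically zero.

**Lemma 9.** *For each $a\ge\rho$, there are admissible models $\mathsf Q(a)$ and $\mathsf P(a)$ in which, respectively,*

$$
\Pr(\xi^2=a)\gtrsim g_A(a)\qquad\text{and}\qquad\Pr\Big(\frac a{4K}\le\zeta_j^2\le\frac{16a}K\Big)\gtrsim g_B(a).
$$

*Proof.* Choosing $\mathsf W(a)$ with probability $g_\eta(a)$ and the zero type otherwise is admissible. It gives the two events probabilities at least $g_\eta(a)$ and $g_\eta(a)/8$.

The single type $\mathsf J(a,g_\nu(a))$ is admissible and gives the first event probability $g_\nu(a)$.

The single type $\mathsf J(Ka,p)$ with $p=g_\nu(Ka)\le1/K$ is also admissible. Exactly one of $K$ draws is nonzero with probability at least $Kp/e=g_{\nu/K}(a)/e$, and then $\zeta_j^2=a/K$.

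For each event, choose the better of its two models and use the subadditivity of $g_v$ in $v$. ∎

**Lemma 10.** *If $\rho<\sqrt{K/L}/200$, some admissible model has $\Pr(F)\gtrsim\min\{1,\Psi(\rho,\nu,\eta)\}$.*

*Proof.* It suffices to attain each $\min\{1,T_i\}$. We use the fact that if each competitor independently has a property with probability $p$, then some competitor has it with probability $\gtrsim\min\{1,Np\}$.

*Term $T_1$.* Choose $\mathsf W(\sqrt K)$ with probability $g_\eta(\sqrt K)=T_1\le1/2$, and the zero type otherwise. If the first type is nonzero and the second is zero, then $|\xi\zeta_1|\ge1/2$ with probability at least $1/8$. Thus $\Pr(F_1)\gtrsim T_1$.

*Term $T_2$.* Mix $\mathsf P(K)$ with the zero type. Then $\zeta_1^2\ge1/4$ and $\zeta_2=0$ with probability $\gtrsim g_B(K)\ge T_2$, and this implies $F_1$.

*Term $T_3$.* If $\rho\ge1$, then $T_3\le T_4$. Otherwise choose $\mathsf J(K,\rho/K)$ with probability $\pi=\frac12\min\{1,\nu/(\rho K)\}$, and the zero type with the remaining probability. This model is admissible. Given that the first type is nonzero, the query and exactly one support draw are nonzero with probability at least $\rho^2/(eK)$. In that case $|\xi\zeta_1|=1$. Hence $\Pr(F_1)\gtrsim\pi\rho^2/K\gtrsim T_3$.

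*Term $T_4$.* Let $a=K/(\rho L)\ge\rho$, and mix $\mathsf Q(a)$ with $\mathsf W(\rho)$. We have $\xi^2=a$ with probability $\gtrsim g_A(a)=T_4$. Independently, by Lemma 8, some competitor satisfies $\rho L/(32K)\le\zeta_j^2\le\rho$ with probability $\gtrsim1$. Then $\zeta_j^2\le\xi^2$ and $\xi^2\zeta_j^2\ge1/32$, so $F_2$ holds.

*Term $T_6$.* Assume $\rho\ge1$, and mix $\mathsf W(16\rho)$ with $\mathsf P(K/\rho)$. With probability $\gtrsim\min\{1,Ng_B(K/\rho)\}$, we have $\xi^2=16\rho$ and $1/(4\rho)\le\zeta_j^2\le16/\rho$ for some $j\ge2$. This implies $F_2$ and attains the first part of $T_6$.

For the second part, use the single type $\mathsf W(\rho)$. Lemma 8 with $t=K/(4\rho^2)$ shows that each competitor has $\zeta_j^2\ge1/(32\rho)$ with probability at least $e^{-K/\rho^2}/16$. Since $\zeta_j^2\le\xi^2=\rho$, this again implies $F_2$.

*Term $T_5$.* Assume $T_5>0$, and put $a=\max\{1,T_5K^2/(N\rho B)\}$. Then

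$$
g_A(a)\min\{1,Ng_B(K/a)\}
=\min\Big\{\frac\rho a,\ \frac A{a^2},\ \frac{N\rho A}{aK},\ \frac{N\rho Ba}{K^2},\ \frac{N\rho^2}K,\ \frac{NAB}{K^2}\Big\}\ge T_5.\tag{12}
$$

To verify the inequality, note that the last three entries are at least $T_5$ by definition. If $a=1$, so are the first three, since $N\rho A/K\ge N\rho B/K^2\ge T_5$. If $a>1$, the first three entries equal

$$
\frac1{T_5}\Big(\frac{\rho\sqrt{NB}}K\Big)^2,\qquad
\frac1{T_5^2}\,\frac{NAB}{K^2}\Big(\frac{\rho\sqrt{NB}}K\Big)^2,\qquad
\frac1{T_5}\,\frac{NAB}{K^2}\,\frac{N\rho^2}K,
$$

and each is at least $T_5$.

If $a>K/\rho$, then $T_5\le g_A(a)\le T_4$. If $a<\rho$, then $\rho>1$, and the fourth and fifth entries of (12) give $T_5\le T_6$. In the remaining case $\rho\le a\le K/\rho$, mix $\mathsf Q(16a)$ with $\mathsf P(K/a)$. By (12), with probability $\gtrsim T_5$ we have $\xi^2=16a$ and $1/(4a)\le\zeta_j^2\le16/a$ for some $j\ge2$. Since $a\ge1$, this implies $F_2$. ∎

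If instead $\rho\ge\sqrt{K/L}/200$, we use the single type $\mathsf W(200\rho)$. The last claim of Lemma 8 then gives $\Pr(F_2)\gtrsim1$.

**Embedding the scalar model.** A class consists of a type and an independent uniform label $\ell\in\{1,\dots,M\}$, where $M\ge3$. Its feature is

$$
\phi=\big(u_\ell,\ 7\xi,\ 7\sqrt h\,\omega\big),\qquad h=\max\{16\rho-y,0\}.
$$

Here $\xi$ is drawn from the type, and $\omega$ is independently uniform on the $2M$ signed coordinate vectors of $\mathbb R^M$.

The noise is orthogonal to all class means. Hence $b=1$, $q(\phi)=1/(M-1)$, and $\mathrm R_\infty(1)\le(N-1)/M$. Moreover,

$$
\|\phi\|^2-1=\|\phi-\mu_c\|^2=49(\xi^2+h),\qquad \mathrm{Tr}\,\Sigma_c=49\max\{y,16\rho\}.
$$

Both for an admissible model and for $\mathsf W(200\rho)$, it follows that $\rho(\phi)\le\Lambda\rho$, $\nu(\phi)\le\Lambda\nu$ and $\eta(\phi)\le\Lambda\eta$. The same bounds hold for the three moments in (2) with $Z=\|\phi-\mu_c\|^2$.

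For large $M$, the $NK+1$ draws of $\omega$ are pairwise orthogonal with probability at least $1/2$, independently of $F$. On this event, the last block contributes $49(h_1+h_j/K)$ to the squared distance from the query to $\hat\mu_j$. We have $h_j/K\le16/200$ in the case of Lemma 10, and $h_j=0$ in the other case. Squared distances between simplex vertices are at most $3$. If $F$ also holds, then for some $j\ge2$,

$$
\|\phi(x)-\hat\mu_1\|^2-\|\phi(x)-\hat\mu_j\|^2\ge49\Big(\frac16-\frac{16}{200}\Big)-3>0.
$$

Thus $\mathrm R(\phi)\ge\Pr(F)/2\gtrsim\min\{1,\Psi(\rho,\nu,\eta)\}$. Applying the construction to $(\rho/\Lambda,\nu/\Lambda,\eta/\Lambda)$, using (3), and taking $M$ large proves part (b). ∎

### A.5 Derivation Details of Theorem 1

The lower bound follows by taking the better of two problems: the one in Theorem 2(b) with $\epsilon=q$, and the one in (7) with $\delta=q$.

For the upper bound, the variable

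$$
\|\phi(x)-\mu_{c_2}\|^2-\|\phi(x)-\mu_{c_1}\|^2=\|\Delta\|^2+2\Delta^\top\xi
$$

has mean $2b$ and variance $4b^2\delta(\phi)+4\,\mathbb E[\Delta^\top\Sigma_{c_1}\Delta]\le4b^2q$. Chebyshev's inequality gives $\mathrm R_\infty(b)\le4(N-1)q$.

Take $Z=\|\xi\|^2/b$. The identity $\|\xi\|^2=\|\phi(x)\|^2-2\mu_{c_1}^\top\xi-\|\mu_{c_1}\|^2$ gives $\mathbb E\,\mathrm{Var}[Z\mid c_1]\le2\nu+8q$. With $r=\Lambda\rho$, Theorem 2(a) yields

$$
\mathrm R(\phi)\lesssim Nq+\Psi(r,2\nu+8q,\eta).
$$

If $q\le\nu$, the claim follows from (3). If $r^2>K$, then $\Psi(r,\nu,\eta)\ge2/e$ and the claim is trivial. Otherwise $2\nu+8q\le10q$ and $r^2\le K$, and by (3) it suffices to show

$$
\Psi(r,q,\eta)\lesssim Nq+\Psi(r,0,\eta).
$$

We compare the terms as the second argument increases from $0$ to $q$.

- $T_1$ is unchanged, and $T_2,T_3\le q$.
- $T_4$ increases by at most $r^2L^2q/K^2\le Lq\le Nq$.
- $T_5\le2q$ if $q\ge\eta$. If $q<\eta$, then $A,B\le2\eta$, so $T_5$ increases by a factor of at most $4$.
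- $T_6$ increases by at most $Nr^2q/K^3\le Nq$.

Together with $\mathrm R(\phi)\le1$, this proves Theorem 1. ∎
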